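\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Universal dynamics near synchrony in phase oscillator networks\\ whose plasticity changes sign with distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which motions are possible near synchrony when identical phase oscillators on a circle are coupled through distance-dependent plasticity. We assume that no link is repulsive while its weight is frozen at the synchronous value. If the stiffness of the adapted links has one sign and is bounded away from zero, synchrony is an isolated invariant set on connected undirected networks, uniformly in their size. If the stiffness changes sign with distance in a nondegenerate way, the rule is universal. Given any smooth family of vector fields $X_\epsilon$ on a closed manifold, indexed by a compact interval of adaptation rates, we construct one nonnegative distance profile with the following property. At every rate $\epsilon$ in the interval, all large rings with this profile have an attracting invariant manifold near synchrony on which the flow approximates $X_\epsilon$, up to a time scale and additional slowly moving angles. The same holds almost surely for large dense random graphs with connection probability proportional to the profile. The profile oscillates rapidly and its height depends on the target, but the coupling function and the plasticity rule are never altered. The result covers the Hebbian to anti-Hebbian rule of Berner and Yanchuk for every phase lag $0<|\alpha|<\pi/2$.

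\medskip\noindent\textbf{Keywords:} adaptive networks, phase oscillators, distance-dependent synaptic plasticity, desynchronization, amplitude equations, universality, chaos
\end{abstract}

\section{Introduction}

Synchronization is found in lasers, chemical reactions and neuronal tissue, and a large part of the theory of dynamical networks is devoted to it \cite{KUR84,PIK01}. The standard tool is the master stability function \cite{PEC98}, which decides the linear stability of synchrony from the spectrum of the coupling matrix. It is also available for adaptive networks, in which the coupling weights evolve together with the nodes \cite{BER21a,BER23}.

In the brain, the rule by which a weight evolves varies from synapse to synapse. Spike timing-dependent plasticity depends on the position along the dendrite and can turn from Hebbian to anti-Hebbian with distance \cite{FRO05,LET06}. Berner and Yanchuk \cite{BER21} modeled this by a ring of phase oscillators with a distance-dependent rule. They derived its master stability equation and showed, for box-shaped and Gaussian distance profiles, that long links can create or destroy synchrony. More general linear stability conditions for heterogeneous adaptive links have since been obtained \cite{KAS25,KAS26}. Less is known about the motion that replaces synchrony. Certain plastic networks are gradient systems and converge to locked states \cite{GUS16}. Small networks with unequal frequencies and asymmetric rules show recurrent synchronization \cite{THI23} and slow chaos \cite{SAL24}. The evidence for this chaos is numerical, and the authors of \cite{SAL24} point to the lack of a proof even for simpler adaptive models.

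This work determines what distance-dependent plasticity can produce near synchrony, assuming that frozen links are not repulsive. The answer depends on the stiffness of a link after its weight has adapted. If the stiffness has one strict sign, a neighborhood of synchrony contains no other invariant set on any connected undirected network (Proposition~\ref{prop:rigid}). If it changes sign with distance in a nondegenerate way, every smooth flow on a closed manifold occurs on an attracting invariant manifold, approximately and up to slowly moving angles (Theorem~\ref{thm:main}). Only the distance profile has to be chosen, and the individual links may be drawn at random. Moreover, one profile realizes a whole prescribed family of flows, with the adaptation rate as the parameter. This happens although the adaptation rate affects neither the phase-locked states nor the stability condition of \cite{BER21}. The profiles oscillate rapidly, but their distribution of link lengths can be as close as desired to that of any stable profile.

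The closest earlier results are realization theorems for other classes of equations. Pol\'a\v cik \cite{POL95}, Dancer and Pol\'a\v cik \cite{DAN99} and Vakulenko \cite{VAK00} realize arbitrary vector fields in dissipative systems by choosing the nonlinearity, spatially varying coefficients or the domain. Torres de Lizaur \cite{TOR22} does so for the Euler equation by choosing the Riemannian manifold. Nijholt, Pereira, Queiroz and Turaev \cite{NIJ23} obtain chaos in diffusive networks by designing a degenerate bifurcation. From this literature we take the strategy of unfolding a degenerate equilibrium and the use of fast auxiliary variables. The idea of placing arbitrary dynamics on an attracting simplex of competing species is due to Smale \cite{SMA76}; see also \cite{KOZ13}. In our setting the nonlinearity is fixed, all oscillators are equivalent, and the only free object is a nonnegative even convolution kernel. We therefore store the target dynamics in the intensities of a few Fourier modes and program it through the damping of their sum and difference frequencies.

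Section~\ref{sec:model} describes the model. In section~\ref{sec:amp}, we treat rules of one sign and derive amplitude equations that hold uniformly in the network size. In section~\ref{sec:univ}, we state and prove the main theorem and apply it to sinusoidal rules. Section~\ref{sec:concl} discusses the scope of the results.

\section{Model}\label{sec:model}

We place $N$ oscillators at the points $i/N$ of the circle $\T=\R/\Z$ and write $x_{ij}\in[0,1/2]$ for their distances. Functions of the distance are regarded as even functions on $\T$. Following \cite{BER21}, we consider
\begin{align}
\dot\phi_i&=\omega+\frac1N\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\phi_i-\phi_j),\label{eq:phi}\\
\dot\kappa_{ij}&=-\epsilon\big(\kappa_{ij}+h(\phi_i-\phi_j,x_{ij})\big).\label{eq:kappa}
\end{align}
Here $\epsilon>0$ is the adaptation rate and $a_{ij}\in[0,\bar a]$, where $\bar a$ is the coupling strength. Only the \emph{links}, that is, the pairs with $a_{ij}>0$, carry a weight $\kappa_{ij}$. A change of the time unit gives the normalization $a_{ij}\le1$ of \cite{BER21} and replaces $\epsilon$ by $\epsilon/\bar a$, so a large $\bar a$ corresponds to slow adaptation. The functions $g$ and $h(\cdot,x)$ are smooth and $2\pi$-periodic. The map $x\mapsto h(\cdot,x)$ is continuous in the $C^\infty$ topology, except for finitely many jumps with one-sided limits.

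In the \emph{synchronous state}, all phases agree and $\kappa_{ij}=-h(0,x_{ij})$. It is a solution if $\sum_ja_{ij}h(0,x_{ij})$ does not depend on $i$. This holds on \emph{rings}, by which we mean networks in which $a_{ij}$ depends only on $x_{ij}$. Let $\theta$ be the vector of phases modulo a common shift, and put
\[
\theta_{ij}=\theta_i-\theta_j,\qquad \chi_{ij}=\kappa_{ij}+h(0,x_{ij}),\qquad \langle f\rangle_i=\frac1N\sum_ja_{ij}f_{ij}.
\]
For $u=(\theta,\chi)$, the system takes the form $\dot u=F_N(u)$, namely
\begin{equation}\label{eq:sys}
\dot\theta_i=\big\langle(\chi_{ij}-h(0,x_{ij}))g(\theta_{ij})\big\rangle_i,\qquad
\dot\chi_{ij}=-\epsilon\big(\chi_{ij}+h(\theta_{ij},x_{ij})-h(0,x_{ij})\big),
\end{equation}
where the first equation is read modulo constant vectors. We use the norm $\|u\|=\max_{i,j}\max(|\theta_{ij}|,|\chi_{ij}|)$.

A link whose weight has adapted acts through the product $gh$. We set
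\[
b(x)=g'(0)h(0,x),\qquad \gamma_p(x)=\partial_\phi^p\big[g(\phi)h(\phi,x)\big]_{\phi=0}.
\]
Thus $b$ is the stiffness of a frozen link and $\gamma_1$ is that of an adapted link. \emph{Throughout the paper we assume $b\ge0$.} We call the rule \emph{switching} if $\gamma_1$ takes both signs at points of continuity of $h$, and if there is $x_c\in(0,1/2)$ with $b(x_c\pm)>0$ at which one of the following holds:
\begin{itemize}
\item[(S1)] $h$ is continuous at $x_c$, $\gamma_1(x_c)=0$ and $\gamma_2(x_c)\ne0$;
\item[(S2)] $\gamma_1(x_c-)\gamma_1(x_c+)<0$, and the one-sided limits of $\gamma_2/\gamma_1$ at $x_c$ differ.
\end{itemize}

A \emph{profile} is a smooth even function $a\ge0$ on $\T$ that vanishes near $0$ and near the jumps of $h$. Let $a\le\bar a$. A sequence of networks, one for each $N$, \emph{has profile $a$} if $a_{ij}=0$ whenever $a(x_{ij})=0$, and if the matrix $E_{ij}=(a_{ij}-a(x_{ij}))/N$ satisfies
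\begin{equation}\label{eq:prof}
\|E\|_2\to0,\qquad \max_i\Big|\sum_jE_{ij}e^{2\pi\ii kj/N}\Big|\to0\quad\text{for each }k\in\Z.
\end{equation}
Here $\|\cdot\|_2$ is the spectral norm. The basic example is the weighted ring $a_{ij}=a(x_{ij})$. A second example is the random graph in which $a_{ij}=\bar a$ with probability $a(x_{ij})/\bar a$, and $a_{ij}=0$ otherwise. The choices may be made independently for each ordered pair, for each unordered pair, or for each distance; the last option gives rings with equal link strengths. In all three cases \eqref{eq:prof} holds almost surely. This follows from the Borel--Cantelli lemma and Hoeffding's inequality, applied to the sums in \eqref{eq:prof} and, for rings, to the eigenvalues of $E$. In the first two cases one also uses that $\|E\|_2=O(N^{-1/2})$ outside an event of exponentially small probability \cite[section 4.4]{VER18}.

\section{Amplitude equation approach}\label{sec:amp}

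We start from the linear theory. For a function $f$ of the distance, define the Laplacian $(L_f\theta)_i=\langle f(x_{ij})\theta_{ij}\rangle_i$. The Jacobian $J_N=\D F_N(0)$ is
\[
J_N(\theta,\chi)=\big(-L_b\theta+g(0)\langle\chi\rangle,\ -\epsilon\chi_{ij}-\epsilon\,\partial_\phi h(0,x_{ij})\theta_{ij}\big).
\]
Since $\gamma_1=b+g(0)\partial_\phi h(0,\cdot)$, eliminating $\chi$ from $(\lambda-J_N)(\theta,\chi)=(\tilde\theta,\tilde\chi)$ for $\lambda\ne-\epsilon$ leaves
\begin{equation}\label{eq:pencil}
\mathcal P_N(\lambda)\theta=(\lambda+\epsilon)\tilde\theta+g(0)\langle\tilde\chi\rangle,\qquad
\mathcal P_N(\lambda)=\lambda(\lambda+\epsilon)+\lambda L_b+\epsilon L_{\gamma_1}.
\end{equation}
For a profile $a$, put
\[
[f]_k=\int_\T a(x)f(x)(1-\cos2\pi kx)\,\dd x,\qquad B_k=[b]_k\ge0,\qquad C_k=[\gamma_1]_k,
\]
and let the index $\infty$ denote the limit $k\to\infty$. Approximating $ab$ and $a\gamma_1$ by trigonometric polynomials shows that, on the weighted ring, the eigenvalues of $\mathcal P_N(\lambda)$ are $\pi_k(\lambda)+o(1)$, uniformly for $|k|\le N/2$ and bounded $\lambda$. Here
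\begin{equation}\label{eq:mse}
\pi_k(\lambda)=\lambda^2+(\epsilon+B_k)\lambda+\epsilon C_k .
\end{equation}
The equation $\pi_k=0$ is the master stability equation of \cite{BER21}. The mode $k\neq0$ decays exactly when $C_k>0$, whatever the value of $\epsilon$. We call an even integrable function $a\ge0$ \emph{stable} if $\inf_{k\ne0}C_k>0$.

The first proposition shows that rules of one sign generate no dynamics of their own near synchrony. It includes all homogeneous rules with $\gamma_1\ne0$.

\begin{prop}\label{prop:rigid}
For all $c,\bar a,\epsilon>0$ there is $\rho>0$, independent of $N$, with the following property. Consider a connected network with $a_{ij}=a_{ji}\le\bar a$ on which the synchronous state is a solution. Suppose that $\gamma_1\ge c$ on all links, or that $\gamma_1\le-c$ on all links. Then every solution that stays in $\|u\|\le\rho$ for $t\ge0$ converges to $0$, and $u=0$ is the only solution that stays there for all $t\in\R$.
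\end{prop}

\begin{proof}
Below, $K$ and $K_1$ are positive constants that do not depend on the network. Take $\theta$ with mean zero, and let $v$ be the vector $-L_b\theta+g(0)\langle\chi\rangle$ minus its mean. Put $\mathcal D=\sum_i\langle\theta_{ij}^2\rangle_i$ and $\mathcal X=\sum_i\langle\chi_{ij}^2\rangle_i$. Taylor expansion of \eqref{eq:sys} gives
\[
\dot\theta=v+R_1,\qquad\dot v=-(\epsilon+L_b)v-\epsilon L_{\gamma_1}\theta+R_2,\qquad \dot{\mathcal X}\le-\epsilon\mathcal X+\epsilon K_1\mathcal D,
\]
with $\|R_1\|_{\ell^1}+\|R_2\|_{\ell^1}\le K(\mathcal D+\mathcal X)$. The Laplacians are symmetric and uniformly bounded on $\ell^1$ and $\ell^\infty$, and $L_b\ge0$. Define
\[
V_1=\theta\cdot v+\tfrac12\theta\cdot(\epsilon+L_b)\theta,\qquad V_2=\epsilon^{-1}|v|^2+\theta\cdot L_{\gamma_1}\theta .
\]
In their derivatives, $R_1$ and $R_2$ are paired with vectors of maximum norm at most $K\rho$. Up to errors bounded by $K\rho(\mathcal D+\mathcal X)$, we therefore have
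\[
\dot V_1=|v|^2-\epsilon\,\theta\cdot L_{\gamma_1}\theta,\qquad \dot V_2\le-2|v|^2 .
\]
Take $V=V_1+V_2$ if $\gamma_1\ge c$, and $V=-V_1$ if $\gamma_1\le-c$. In both cases $\dot V\le-\epsilon c\mathcal D/2+K\rho(\mathcal D+\mathcal X)$. For small $\rho$, the derivative of $V+c\mathcal X/(4K_1)$ is thus at most a negative multiple of $\mathcal D+\mathcal X$, which vanishes only at $u=0$. By LaSalle's principle, the limit sets of solutions confined to the ball equal $\{0\}$. Along a solution confined for all $t\in\R$, this Lyapunov function is then constant, so the solution is zero.
\end{proof}

We now turn to profiles on the stability boundary. Let $a_\mu\le\bar a$ be a family of profiles that depends affinely on a finite-dimensional parameter $\mu$ near $\mu_*$. We assume:
\begin{itemize}
\item[(H)] There is $\mathbf k=(k_1,\dots,k_m)\in\mathbb N^m$ with $n\cdot\mathbf k\ne0$ for all $n\in\Z^m$ with $0<|n|_1\le10$. At $\mu_*$, one has $C_{k_l}=0$ for all $l$, and $\inf C_k>0$ over $k\notin\{0,\pm k_1,\dots,\pm k_m\}$.
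\end{itemize}
The amplitudes of the critical modes are $z=\ell_Nu\in\C^m$, where $z_l=N^{-1}\sum_j\theta_je^{-2\pi\ii k_lj/N}$. We write $\ell$ for the corresponding Fourier coefficients of a function on $\T$.

The amplitude equations will be expressed through the equation for phase-locked states, which does not involve $\epsilon$. For small $z$ there are unique small $\theta\in C(\T)/\R$ and $\Phi=\Phi(z;\mu)\in\C^m$ such that $\ell\theta=z$ and, modulo constants,
\begin{equation}\label{eq:LS}
-\int_\T a_\mu(x)\,(gh)\big(\theta(\xi)-\theta(\xi+x),x\big)\,\dd x=\sum_l\Phi_l\,e^{2\pi\ii k_l\xi}+\text{c.c.}
\end{equation}
Indeed, the linear part of the left side is $-C_\infty\neq0$ plus a compact convolution. By (H) it is invertible on the noncritical modes, and the implicit function theorem applies. The function $\Phi$ is smooth. It commutes with the translations $z_l\mapsto e^{2\pi\ii k_l\xi}z_l$ and with the reflection $z\mapsto\bar z$. By (H), up to order five, $\Phi_l$ is therefore $z_l$ times a real polynomial in $|z_1|^2,\dots,|z_m|^2$.

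The next proposition covers rings and random graphs at once. Related reductions on random graphs appear in \cite{BRA23}, and the last step of the proof follows the comparison of center manifold and Lyapunov--Schmidt reductions in \cite{CHO87}.

\begin{prop}\label{prop:red}
Assume {\rm(H)}. Let $r\in\mathbb N$ and let $\mathcal E\subset(0,\infty)$ be a compact interval. There are a ball around $0$ in $\C^m$, constants $K,\Delta>0$, and a smooth function $\mathcal A(z;\mu,\epsilon)$ with values in the real-linear maps of $\C^m$, satisfying
\[
\mathcal A(0;\mu_*,\epsilon)=\diag\Big(\frac{\epsilon}{\epsilon+B_{k_l}}\Big),\qquad \D_z\mathcal A(0;\mu,\epsilon)=0,
\]
such that the following holds for all $\mu$ near $\mu_*$. For any sequence of networks with profile $a_\mu$, all large $N$ and all $\epsilon\in\mathcal E$, system \eqref{eq:sys} has a locally invariant manifold $u=U_N(z)$, with $z=\ell_Nu$ in the ball. It attracts transversally at rate $\Delta$, one has $\|U_N(z)\|\le K|z|+o(1)$, and the flow on it is
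\begin{equation}\label{eq:amp}
\dot z=\mathcal A(z;\mu,\epsilon)\,\Phi(z;\mu)+R_N(z)+o(1).
\end{equation}
Here $\|R_N\|_{C^{r+6}}\le K$, the Taylor polynomial of $R_N$ of degree five at $0$ vanishes, and the last term tends to zero in $C^{r+6}$ as $N\to\infty$, uniformly in $\epsilon$. On rings, $U_N(0)=0$ and \eqref{eq:amp} commutes with $z\mapsto\bar z$.
\end{prop}

\begin{proof}
No links have lengths near the jumps of $h$, so we may assume that $h$ is continuous. All estimates and limits below are uniform in $\epsilon\in\mathcal E$.

\emph{Step 1: the limit equation.} Let $f$ be continuous on $\T^2$. Then the matrix with entries $E_{ij}f(i/N,j/N)$ has spectral norm $o(1)$, and its row sums are uniformly $o(1)$. For trigonometric polynomials this follows from \eqref{eq:prof}. The general case follows by approximation, because both quantities are at most $\bar a\sup|f|$.

Let $F$ be the vector field on $C(\T)/\R\times C(\T^2)$ obtained from \eqref{eq:sys} by replacing $\langle\cdot\rangle$ with integration against $a_\mu$, and let $J=\D F(0)$. Write $u_N\to u$ if $u_N$ differs from the sampled values of $u$ by $o(1)$ in norm. The statement on row sums gives $F_N(0)\to0$. It also shows that $\D^pF_N(0)$, applied to convergent arguments, converges to $\D^pF(0)$ applied to their limits. Each derivative of $F_N$ is bounded on the unit ball, uniformly in $N$.

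\emph{Step 2: the spectral gap.} By (H), there is $\Delta>0$ such that at $\mu_*$ all nonzero roots of all $\pi_k$, including $k=\infty$, have real part at most $-3\Delta$. Zero is a root only for $k\in\{0,\pm k_l\}$, and then it is simple. For $\mu$ near $\mu_*$, the $|\pi_k|$ thus have a common positive lower bound on the region $\operatorname{Re}\lambda\ge-2\Delta$, $|\lambda|\ge\Delta$. Since the $J_N$ are uniformly bounded, only a bounded part of this region matters.

By Step 1, $\mathcal P_N(\lambda)$ differs by $o(1)$ in spectral norm from the circulant matrix of the weighted ring. Hence $\|\mathcal P_N(\lambda)^{-1}\|_2\le K$ in the region for large $N$. Moreover, $\mathcal P_N(\lambda)$ is a diagonal matrix with entries $\pi_\infty(\lambda)+o(1)$ plus a matrix with entries $O(1/N)$. It follows that
\[
\|\theta\|_\infty\le K\big(\|\mathcal P_N\theta\|_\infty+N^{-1/2}\|\theta\|_2\big)\le K'\|\mathcal P_N\theta\|_\infty .
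\]
By \eqref{eq:pencil}, the resolvent of $J_N$ is uniformly bounded in the region. Let $\Pi_N$ be the spectral projection for $|\lambda|<\Delta$. Contour integration gives
\begin{equation}\label{eq:gap}
\|\Pi_N\|\le K,\qquad \|e^{tJ_N}(1-\Pi_N)\|\le Ke^{-2\Delta t}\quad(t\ge0).
\end{equation}
The matrix $\mathcal P_N$ stays invertible on $|\lambda|=\Delta$ along the segment joining $(a_{ij})$ to the weighted ring. So $\det\mathcal P_N$ has $2m+1$ zeros inside this circle. One belongs to the common phase shift, which we have factored out, and $\Pi_N$ has rank $2m$.

The resolvent of $J$ exists in the region by the Fredholm alternative. If $u_N\to u$, then applying $\lambda-J_N$ to the samples of $(\lambda-J)^{-1}u$ gives $u_N+o(1)$. The uniform bound yields $(\lambda-J_N)^{-1}u_N\to(\lambda-J)^{-1}u$, and the spectral projections converge in the same sense. The range of $\Pi_N$ thus has a basis converging to the eigenvectors of $J$ with $\theta=e^{\pm2\pi\ii k_l\xi}$ that belong to the small roots $\lambda_l$ of $\pi_{k_l}$. On this range, $\ell_N$ has a uniformly bounded inverse, and in the coordinates $z$ the operator $J_N$ converges to $\diag(\lambda_l)$. Note that $\lambda_l\to0$ as $\mu\to\mu_*$.

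\emph{Step 3: the invariant manifold.} We use the center manifold theorem with parameters \cite{VAN92,HAR11} in the following form. If \eqref{eq:gap} holds and $\|J_N\Pi_N\|$ and $\|F_N(0)\|$ are small enough, there is a locally invariant $C^{r+7}$ graph over a ball in the range of $\Pi_N$. It attracts transversally at rate $\Delta$, inherits isometric symmetries, and its value and derivative at the origin are $O(\|F_N(0)\|)$. The contraction argument that proves the theorem uses only \eqref{eq:gap}, the rank of $\Pi_N$ and bounds on the derivatives of $F_N$. Therefore the smallness threshold, the radius and the $C^{r+7}$ bound do not depend on $\mu$, $\epsilon$ or $N$. We parametrize the graph by $z=\ell_Nu$ and obtain $U_N$ and a reduced field $f_N$ with
\[
F_N(U_N)=\D U_N\,f_N,\qquad \ell_NU_N(z)=z .
\]
On rings, $F_N(0)=0$ and the reflection $i\mapsto-i$ is a symmetry. This proves the last assertion.

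\emph{Step 4: the Taylor coefficients.} The constant terms of $U_N$ and $f_N$ are $o(1)$, and their linear terms converge by Step 2. For $2\le p\le5$, the homogeneous terms of degree $p$ satisfy $\ell_NU_N^{(p)}=0$ and
\[
J_NU_N^{(p)}-\D U_N^{(p)}\diag(\lambda_l)z-U_N^{(1)}f_N^{(p)}=\text{(terms built from lower degrees)}+o(1).
\]
Applying $1-\Pi_N$ determines $(1-\Pi_N)U_N^{(p)}$, monomial by monomial. This requires the resolvent of $J_N$ on the range of $1-\Pi_N$ at sums of $p$ numbers $\lambda_l$, which is a Cauchy integral over $|\lambda|=\Delta$. The condition $\ell_NU_N^{(p)}=0$ then determines $\Pi_NU_N^{(p)}$, and applying $\ell_N$ gives $f_N^{(p)}$. Each operation preserves convergence. By induction, the Taylor polynomials of degree five converge to the polynomials $U$ and $f$ that the same recursion defines for $F$. They satisfy
\[
F(U)=\D U\,f+O(|z|^6),\qquad \ell U(z)=z .
\]
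They depend smoothly on $(\mu,\epsilon)$ and, by uniqueness, commute with translations.

\emph{Step 5: the factorization.} For $\zeta\in\C^m$ let $\iota\zeta=(\sum_l\zeta_le^{2\pi\ii k_l\xi}+\text{c.c.},\,0)$. The map $(u,\zeta)\mapsto(F(u)-\iota\zeta,\ell u)$ is a local diffeomorphism at $0$, because eliminating $\chi$ from its derivative leaves the linearization of \eqref{eq:LS}. Let $\Theta(\tilde u,z)$ be the $\zeta$-component of the inverse. Then $\Theta(0,z)=\Phi(z)$, and $\Theta(F(u),\ell u)=0$ for all small $u$. Inserting $u=U(z)$ gives
\[
\Phi=\mathcal Bf+O(|z|^6),\qquad \mathcal B(z)=-\int_0^1\partial_{\tilde u}\Theta(\tau\,\D U f,z)\,\dd\tau\ \D U(z).
\]
To compute $\mathcal B(0)$ at $\mu_*$, let $\tilde u$ be the null vector of $J$ with $\tilde\theta=e^{2\pi\ii k_l\xi}$. Then $g(0)\langle\tilde\chi\rangle=B_{k_l}\tilde\theta$. The solution of $Ju-\iota\zeta=\tilde u$, $\ell u=0$ has $\theta=0$, $\chi=-\tilde\chi/\epsilon$ and $\zeta_l=-1-B_{k_l}/\epsilon$. Hence $\mathcal B(0)=\diag(1+B_{k_l}/\epsilon)$. The linear part of $\mathcal B$ is a bilinear map that commutes with translations. It vanishes because $\pm k_i\pm k_j\ne k_l$. Setting $\mathcal A=\mathcal B^{-1}$ gives \eqref{eq:amp}.
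\end{proof}

\section{Universal dynamics on networks with distance-dependent plasticity}\label{sec:univ}

A compact invariant manifold is \emph{$r$-normally attracting} if the linearized flow contracts its normal bundle exponentially, at a rate that exceeds $r$ times any rate of contraction along the manifold \cite{FEN71,HIR77}. Such a manifold attracts an open neighborhood of itself.

\begin{thm}\label{thm:main}
Suppose that $b\ge0$ and that the rule is switching. Let $M$ be a closed manifold, $\mathcal E\subset(0,\infty)$ a compact interval, and $(X_\epsilon)_{\epsilon\in\mathcal E}$ a smooth family of vector fields on $M$. Let $r\ge2$ and $\eta>0$. Then there are $d\in\mathbb N$ and $\bar a>0$ such that for every $\rho>0$ one can find a profile $a\le\bar a$ and time scales $T(\epsilon)>0$ with the following properties. They hold for every sequence of networks with profile $a$, all sufficiently large $N$, and all $\epsilon\in\mathcal E$.
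\begin{enumerate}
\item[(i)] System \eqref{eq:sys} has an $r$-normally attracting invariant manifold in $\|u\|<\rho$. It has a $C^r$ parametrization by $M\times\T^d$ in which $T(\epsilon)F_N$ is $\eta$-close to $(X_\epsilon,0)$ in $C^{r-1}$.
\item[(ii)] On rings, the basin of this manifold contains states arbitrarily close to the synchronous state.
\item[(iii)] On rings, if $X_\epsilon=X$ does not depend on $\epsilon$, there is also an invariant copy of $M$ on which $T(\epsilon)F_N$ is $\eta$-close to $X$ in $C^{r-1}$.
\end{enumerate}
If a stable function $a^\circ$ is given in advance, $\bar a$ and $a$ can be chosen so that the probability densities $a/\!\int a$ and $a^\circ/\!\int a^\circ$ have distribution functions that differ by less than $\eta$.
\end{thm}

The constant $\bar a$ does not depend on $\rho$. By Proposition~\ref{prop:rigid}, conclusion (i) therefore fails for every rule with $\inf\gamma_1>0$ or $\sup\gamma_1<0$.

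In section~\ref{sec:design}, we construct profiles for which the linear and cubic terms of $\Phi$ can be varied freely and the quintic terms are known. In section~\ref{sec:quad}, we show that this freedom suffices for a model system. Section~\ref{sec:proof} combines the two. We write $v\circ v'$ for the entrywise product of vectors and $\one=(1,\dots,1)^T$.

\subsection{Construction of the distance profile}\label{sec:design}

Stable functions exist for every switching rule: any nonzero profile supported where $\gamma_1>0$ is stable.

\begin{prop}\label{prop:design}
Let the rule be switching, let $a^\circ$ be stable, and let $\tau_1,\dots,\tau_m$ and $\eta'$ be positive. There are an affine family $a_\mu$, $\mu\in\R^{m+m^2}$ near $\mu_*$, satisfying {\rm(H)}, and positive constants $\nu,\nu_l,w_l$ such that, with $I_l=w_l|z_l|^2$,
\begin{equation}\label{eq:Phi}
\Phi_l(z;\mu)=\nu_lz_l\big[\sigma+GI+Q(I)\big]_l+O(|z|^6).
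\end{equation}
Here $\sigma\in\R^m$, $G\in\R^{m\times m}$ and the quadratic map $Q$ depend smoothly on $\mu$, and $\mu\mapsto(\sigma,G)$ is a local diffeomorphism at $\mu_*$. At $\mu_*$, for some $q>0$,
\[
\sigma=0,\quad G=-q\one\one^T,\quad |Q(I)-I\circ I|\le\eta'|I|^2,\quad |\nu_l/\nu-\tau_l|<\eta',\quad |B_{k_l}-\tau_l|<\eta',
\]
and the normalized distribution functions of $a_{\mu_*}$ and $a^\circ$ differ by less than $\eta'$.
\end{prop}

\begin{proof}
\emph{Step 1: the data that determine $\Phi$.} Put $\Gamma_p(n)=[\gamma_p]_{n\cdot\mathbf k}$ for $n\in\Z^m$, and let $e_l$ be the unit vectors. Insert $\theta=\sum_n\theta_ne^{2\pi\ii n\cdot\mathbf k\xi}$ into \eqref{eq:LS}. In the Taylor expansion of the integral, the product $\theta_{n_1}\cdots\theta_{n_p}/p!$ has the coefficient
\[
\int_\T a\gamma_p\prod_{j=1}^p\big(1-e^{2\pi\ii n_j\cdot\mathbf kx}\big)\dd x=-\sum_{S\subset\{1,\dots,p\}}(-1)^{|S|}\,\Gamma_p\Big(\sum_{j\in S}n_j\Big).
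\]
We solve \eqref{eq:LS} order by order. The coefficients of $\Phi$ up to order five are then rational functions of the \emph{data} $\Gamma_p(n)$, $p\le5$, $|n|_1\le5$. These functions are the same for all $\mathbf k$ allowed in (H), and their denominators are products of the $\Gamma_1(n)$ with $n\notin\{0,\pm e_l\}$. Using $\Lambda\theta$ as the unknown, for a constant $\Lambda\ne0$, replaces $\Gamma_p$ by $\Gamma_p/\Lambda^{p-1}$.

\emph{Step 2: ideal data.} Choose pairwise distinct $t_l>0$ with $|t_l^2-\tau_l|<\eta'/2$, and put $t(n)=\sum_ln_lt_l$. We first consider
\begin{equation}\label{eq:ideal}
\Gamma_1(n)=c(n),\qquad\Gamma_2(n)=t(n)^2,\qquad\Gamma_3=\Gamma_4=\Gamma_5=0,
\end{equation}
where $c$ is even and $c(0)=0$. This is the Kuramoto--Sivashinsky nonlinearity with a free linear part. With $\vartheta_n=t(n)\theta_n$ and $s_n=t(n)/c(n)$, equation \eqref{eq:LS} becomes
\[
\vartheta_n=s_n\sum_{n'+n''=n}\vartheta_{n'}\vartheta_{n''}\quad(n\ne0,\pm e_l),\qquad
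\Phi_l=-c(e_l)z_l+\sum_{n'+n''=e_l}\vartheta_{n'}\vartheta_{n''},
\]
where $\vartheta_0=0$, $\vartheta_{e_l}=t_lz_l$ and $\vartheta_{-e_l}=-t_l\bar z_l$. To second order, for $j\ne l$,
\[
\vartheta_{2e_l}=s_{2e_l}\vartheta_{e_l}^2,\qquad \vartheta_{e_l\pm e_j}=2s_{e_l\pm e_j}\vartheta_{e_l}\vartheta_{\pm e_j}.
\]
With $I_j=t_j^2|z_j|^2$, the cubic part of $\Phi_l$ is therefore
\begin{equation}\label{eq:cubic}
-4t_lz_l\bigg[\frac{t_l}{c(2e_l)}I_l+\sum_{j\ne l}\Big(\frac{t_l+t_j}{c(e_l+e_j)}+\frac{t_l-t_j}{c(e_l-e_j)}\Big)I_j\bigg].
\end{equation}
Let $\mu$ consist of the $m+m^2$ numbers $c(e_l)$, $c(2e_l)$ and $c(e_l\pm e_j)$, $l<j$. Let $\mu^\circ$ be the point where they equal $0$, $1/2$ and $1$, respectively. Set $c(\pm3e_l)=24qt_l^2$, and $c(n)=1$ for all remaining $n\ne0$. We denote the resulting function by $c_\mu$.

At $\mu^\circ$, expression \eqref{eq:cubic} equals $-8t_l^2z_l\sum_jI_j$. Exchanging $l$ and $j$ in the inner bracket preserves the first fraction and reverses the sign of the second. As $t_l\ne t_j$, the linear and cubic coefficients of $\Phi$ are local coordinates for $\mu$.

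At order five, the mode $3e_l$ contributes only to the monomial $z_l^3\bar z_l^2$ of $\Phi_l$. Its leading term is $\vartheta_{3e_l}=2s_{3e_l}s_{2e_l}\vartheta_{e_l}^3$. It enters $\Phi_l$ directly through $2\vartheta_{3e_l}\vartheta_{-2e_l}$, and indirectly through the term $2s_{2e_l}\vartheta_{3e_l}\vartheta_{-e_l}$ of $\vartheta_{2e_l}$. Since $s_{-n}=-s_n$, the total at $\mu^\circ$ is
\[
(-2+4)\,s_{2e_l}\vartheta_{3e_l}\vartheta_{-e_l}^2=4s_{3e_l}s_{2e_l}^2t_l\,z_lI_l^2=\frac{8t_l^2}{q}\,z_lI_l^2 .
\]
All other quintic terms are independent of $q$. So \eqref{eq:Phi} holds with $\nu_l=8t_l^2/q$, and at $\mu^\circ$ we have $\sigma=0$, $G=-q\one\one^T$ and $Q(I)=I\circ I+O(q)|I|^2$. Fix $q$ so small that the last error is below $\eta'|I|^2/2$.

From now on, $\mu$ ranges over a small compact neighborhood of $\mu^\circ$. Consider any data that are affine in $\mu$ and uniformly close to \eqref{eq:ideal}. Their coefficients $(\sigma,G,Q)$ are $C^1$-close in $\mu$ to the ideal ones. By the inverse function theorem, they have the required properties at a point $\mu_*$ near $\mu^\circ$. It remains to produce such data from nonnegative profiles, while keeping all other modes stable.

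\emph{Step 3: links without stiffness.} There is a sequence of profiles $a_0$ with $\int a_0=1$ along which
\begin{equation}\label{eq:neutral}
\sup_{k\in\Z}\Big|\int a_0\gamma_1\cos2\pi kx\,\dd x\Big|\to0,\qquad\int a_0\gamma_2\to\bar\gamma\ne0,\qquad\int a_0b\to\bar b>0 .
\end{equation}
Under (S1), take bump functions concentrating at the distance $x_c$. Under (S2), normalize the function $1/|\gamma_1(x)(x-x_c)|$ on the set of distances $e^{-2j}<|x-x_c|<e^{-j}$, and smooth it with an $L^1$ error tending to zero. Its mass before normalization is of order $j$. The integral of $\cos(2\pi kx)/(x-x_c)$ over this symmetric set reduces to a truncated sine integral, so it is bounded uniformly in $j$ and $k$. This gives the first limit. The number $\bar\gamma$ is a positive multiple of the sum of the one-sided limits of $\gamma_2/|\gamma_1|$, which is nonzero by (S2). The number $\bar b$ is a convex combination of $b(x_c\pm)$.

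\emph{Step 4: the profile.} Stability is an open condition in $L^1$, so we may assume that $a^\circ$ is a profile. Choose profiles $a_\pm$ with $\int a_\pm\gamma_1=\pm1$. We use three even trigonometric polynomials on $\T^m$, whose Fourier coefficients we mark by a hat.
\begin{itemize}
\item $\mathcal F\ge0$ is a product of Fej\'er kernels. Thus $\hat{\mathcal F}(0)=1$, $0\le\hat{\mathcal F}\le1$, and $\hat{\mathcal F}(n)\to1$ as the order grows.
\item $W_\mu$ has $\hat W_\mu(n)=1-c_\mu(n)$. We fix a constant $\bar W\ge\sup|W_\mu|$.
\item $R\ge0$ is such that $\hat R(0)-\hat R(n)$ is close to $t(n)^2$ for $|n|_1\le5$. To obtain it, place masses $(2\pi s)^{-2}$ at the two points $\pm s(t_1,\dots,t_m)$, with $s$ small, and take a Fej\'er mean of high order.
\end{itemize}
For positive constants $\Lambda_0,\Lambda_1$, define
\[
A_\mu(x,y)=\Lambda_1a^\circ(x)\mathcal F(y)+a_+(x)\big(\bar W+W_\mu(y)\big)+\bar Wa_-(x)+\Lambda_0a_0(x)R(y)\ \ge0 .
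\]
With $\mathbf k=(L,L^2,\dots,L^m)$ and a large integer $L$, the function $a_\mu(x)=A_\mu(x,\mathbf kx)$ is a profile. By the Riemann--Lebesgue lemma, for $n\ne0$ and $f=\gamma_p$ or $f=b$, the number $[f]_{n\cdot\mathbf k}$ converges as $L\to\infty$ to
\begin{equation}\label{eq:limit}
\Lambda_1\big(1-\hat{\mathcal F}(n)\big)\!\int\! a^\circ f+\big(\bar W+c_\mu(n)\big)\!\int\! a_+f+\bar W\!\int\! a_-f+\Lambda_0\big(\hat R(0)-\hat R(n)\big)\!\int\! a_0f .
\end{equation}
We choose, in this order, the polynomial $R$, a large $\Lambda_0$, a profile $a_0$ far along the sequence \eqref{eq:neutral}, a large $\Lambda_1$, a high order of $\mathcal F$, and a large $L$. Then the first term of \eqref{eq:limit} is negligible for $|n|_1\le5$. For $f=\gamma_1$, the middle terms add up to $c_\mu(n)$ and the last term is negligible. For the other $f$, the middle terms are $O(1)$ and the last term is $O(\Lambda_0)$. With $\Lambda=\Lambda_0\bar\gamma$, the rescaled data $\Gamma_p/\Lambda^{p-1}$ are thus as close to \eqref{eq:ideal} as we wish. Likewise, $B_{k_l}/(\Lambda_0\bar b)$ is as close to $t_l^2$ as we wish. Step 2 now provides $\mu_*$, with $w_l=\Lambda^2t_l^2$.

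\emph{Step 5: the remaining modes.} Let $\mathcal N\subset\Z^m$ be a finite set that contains all $y$-frequencies of $A_\mu$ and all $n$ with $|n|_1\le5$. Write an integer $k$ as $j+n\cdot\mathbf k$, with $n\in\mathcal N$ chosen to minimize $|j|$. The points $n\cdot\mathbf k$ move apart as $L\to\infty$. Hence, again by the Riemann--Lebesgue lemma,
\[
C_k=\int_\T\int_{\T^m}A_\mu(x,y)\gamma_1(x)\big[1-\cos(2\pi jx)\cos(2\pi n\cdot y)\big]\,\dd y\,\dd x+o(1),
\]
uniformly in $k$. Let $C^\circ_k$ be the numbers $C_k$ of $a^\circ$, so that $\int a^\circ\gamma_1=C^\circ_\infty>0$.

If $j=0$ and $n\notin\{0,\pm e_l\}$, the integral is \eqref{eq:limit} with $f=\gamma_1$. Its first term is nonnegative, and its last term is small uniformly in $n$, since $|\hat R(n)|\le\hat R(0)$. So the integral is at least $c_\mu(n)/2$, which has a positive lower bound.

If $j\ne0$, the first term of $A_\mu$ contributes
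\[
\Lambda_1\big[(1-\hat{\mathcal F}(n))C^\circ_\infty+\hat{\mathcal F}(n)C_j^\circ\big]\ge\Lambda_1\inf_{k\ne0}C_k^\circ .
\]
The other terms are bounded independently of $\Lambda_1$, $\mathcal F$, $j$ and $n$. So the integral is at least $1$ for large $\Lambda_1$. Finally, $\sigma=0$ means $C_{k_l}=0$. This proves (H).

As $L\to\infty$, the primitive of $a_\mu$ converges uniformly to that of $\int A_\mu\,\dd y$. The latter function is $\Lambda_1a^\circ$ plus terms independent of $\Lambda_1$ and $\mathcal F$. For large $\Lambda_1$, this gives the statement on distribution functions. To finish, divide the profiles by $\Lambda_0\bar b$. This multiplies all $\nu_l$ by a common factor and gives $|B_{k_l}-\tau_l|<\eta'$.
\end{proof}

\subsection{A universal quadratic system}\label{sec:quad}

We use two results from the theory of invariant manifolds \cite{FEN71,HIR77,FEN79}. In both, the smallness thresholds are uniform over compact parameter sets.
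\begin{itemize}
\item[(F1)] A compact $r$-normally attracting $C^r$ manifold persists under $C^r$-small perturbations of the vector field, and it moves little in $C^r$.
\item[(F2)] Let $V_0,V_1$ be smooth. Let $S$ be a manifold of zeros of $V_0$ along which the transverse eigenvalues of $\D V_0$ have negative real parts. Let the \emph{reduced field} $\bar V$ be the projection of $V_1|_S$ onto $TS$ along the range of $\D V_0$. Suppose that $\bar V$ has a compact $r$-normally attracting manifold. Then, for small $\delta>0$ and for $R$ small in $C^{r+2}$, the field $V_0+\delta(V_1+R)$ has a $C^r$-close one. It attracts a neighborhood independent of $\delta$ and $R$, and the field on it, divided by $\delta$, is $C^{r-1}$-close to $\bar V$.
\end{itemize}
The term $R$ is admissible in (F2) because the slow manifold of the system extended by $\dot\delta=0$ depends continuously on the field in $C^{r+2}$. The field on that manifold vanishes at $\delta=0$, and division by $\delta$ costs one derivative.

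Fix $M,\mathcal E,X_\epsilon,r,\eta$ as in Theorem~\ref{thm:main}. We say that a family of vector fields $V_\epsilon$ \emph{carries} $X_\epsilon$ if it has a continuous family of $r$-normally attracting manifolds, parametrized by $M\times\T$, on which a positive multiple of $V_\epsilon$ is at $C^{r-1}$ distance less than $\eta$ from $(X_\epsilon,0)$. The multiple may depend continuously on $\epsilon$. This property is open by (F1), and it passes from a reduced field to the full one by (F2).

For a positive diagonal matrix $D$, let
\[
\mathcal K(D)=D-\frac{D\one\one^TD}{\tr D}.
\]
By the Cauchy--Schwarz inequality, this symmetric matrix is positive semidefinite, with kernel $\R\one$ and range $\one^\perp$.

\begin{prop}\label{prop:quad}
There are $m\in\mathbb N$, numbers $\tau_l\in\{1,4\}$ and an affine map $H:\R^m\to\R^m$, all independent of $\epsilon$, such that
\begin{equation}\label{eq:model}
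\dot v=\mathcal K(D^\circ_\epsilon)\big[H(v)+v\circ v\big],\qquad v\in\one^\perp,\qquad D^\circ_\epsilon=\diag\Big(\frac{\tau_l(\epsilon+1)}{\epsilon+\tau_l}\Big),
\end{equation}
carries $X_\epsilon$. If $X_\epsilon$ does not depend on $\epsilon$, this holds with $M$ in place of $M\times\T$.
\end{prop}

\begin{proof}
The entries of $D^\circ_\epsilon$ are $1$ and $\varrho(\epsilon)=4(\epsilon+1)/(\epsilon+4)\in(1,4)$, and $\varrho'>0$.

\emph{Step 1: measuring the adaptation rate.} Extend the family $X_\epsilon$ smoothly to all real $\epsilon$. On $M\times\C^2$, consider
\[
\dot y=X_{\hat\epsilon(|c_2|^2)}(y),\qquad\dot c_1=\varrho(\epsilon)\big(\ii\Omega+\Lambda(1-|c_1|^2)\big)c_1,\qquad\dot c_2=\Lambda(c_1-c_2),
\]
with small $\Omega>0$ and large $\Lambda$. The last two equations have the limit cycle $|c_1|=1$, $c_2=\Lambda c_1/(\Lambda+\ii\varrho\Omega)$, which attracts at rate $\Lambda$. On it, $|c_2|^2=\Lambda^2/(\Lambda^2+\varrho(\epsilon)^2\Omega^2)$ has nonzero derivative in $\epsilon$. We can therefore choose a smooth function $\hat\epsilon:\R\to\R$ with $\hat\epsilon(|c_2|^2)=\epsilon$ on the cycle for all $\epsilon\in\mathcal E$. The product of $M$ and the cycle is invariant. The flow on it is $X_\epsilon$ together with a rotation of speed less than $4\Omega$.

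Embed $M$ in a Euclidean space and identify a neighborhood with part of the normal bundle. Extend the $y$-equation by its horizontal lift for the normal connection, minus $\Lambda$ times the normal displacement. All normal contraction rates are then at least $\Lambda$, whatever the function $\hat\epsilon$, while the tangential rates do not depend on $\Lambda$. We obtain a system $\dot o=D^\circ_\epsilon Y(o)$ on an open subset of some $\R^n$ that carries $X_\epsilon$. Here $Y$ does not depend on $\epsilon$, and $\tau_l=4$ exactly for the two real coordinates of $c_1$. By (F1), we may replace $Y$ by a polynomial. If $X_\epsilon$ does not depend on $\epsilon$, we omit $c_1$ and $c_2$.

\emph{Step 2: reduction to squares.} Since $2o_io_j=(o_i+o_j)^2-o_i^2-o_j^2$, a polynomial can be evaluated by a finite sequence of affine combinations and squarings. Introduce a variable $o_l$, $n<l\le n'$, for each intermediate result, and set $\tau_l=1$ for it. This gives functions $\tilde P_1,\dots,\tilde P_{n'}$, affine in the $o_j$ and $o_j^2$, with two properties. For $l>n$, $\tilde P_l$ involves only indices $j<l$. The substitutions $o_l=\tilde P_l$, $l>n$, turn $(\tilde P_1,\dots,\tilde P_n)$ into $Y$. Consider
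\[
\dot o_l=(D^\circ_\epsilon)_{ll}\tilde P_l\quad(l\le n),\qquad\dot o_l=\Lambda'(\tilde P_l-o_l)\quad(l>n).
\]
The Jacobian of the fast part is triangular with negative diagonal, and the reduced field is $D^\circ_\epsilon Y$. By (F2), the system carries $X_\epsilon$ for large $\Lambda'$. It has the form
\begin{equation}\label{eq:squares}
\dot o=D^\circ_\epsilon P(o,o\circ o),\qquad P\text{ affine and independent of }\epsilon .
\end{equation}

\emph{Step 3: doubling the variables.} Let $m=2n'+1$ and index $\R^m$ by $-n',\dots,n'$, with $\tau_{-l}=\tau_l$ and $\tau_0=1$. Split $v=o+\delta e$, where $o$ is odd and $e$ is even in the index, and $\delta>0$ is small. Extend $P$ to an odd vector and define the affine map
\[
H(v)=P\big(o,(e_j-e_0)_{j\ge1}\big)-e .
\]
The matrix $\mathcal K(D_\epsilon^\circ)$ acts as $D_\epsilon^\circ$ on odd vectors and maps even vectors to even vectors. So \eqref{eq:model} reads
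\[
\dot o=D^\circ_\epsilon\big[P\big(o,(e_j-e_0)_{j\ge1}\big)+2\delta\,o\circ e\big],\qquad
\delta\dot e=\mathcal K(D^\circ_\epsilon)\big[o\circ o-e+\delta^2e\circ e\big],
\]
with $e\in\one^\perp$. The fast Jacobian $-\mathcal K(D^\circ_\epsilon)$ is negative definite on this space. At fast equilibria, $e-o\circ o$ is a multiple of $\one$. Since $o_0=0$, this gives $e_j-e_0=o_j^2$. The reduced system is thus \eqref{eq:squares}, and (F2) completes the proof.
\end{proof}

\subsection{Realization of the prescribed dynamics}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m,\tau_l,H$ from Proposition~\ref{prop:quad}. Apply Proposition~\ref{prop:design} with a small $\eta'<\eta$, let $\bar a$ bound the resulting family, and write $G_*,Q_*$ for the coefficients at $\mu_*$. With the values $B_{k_l}$ at $\mu_*$, put
\[
D_\epsilon=\diag\Big(\frac{2\nu_l\epsilon}{\epsilon+B_{k_l}}\Big),\qquad \tilde D_\epsilon(v)=\diag(\one+sv)\,D_\epsilon .
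\]
For small $\eta'$, the matrix $(\epsilon+1)D_\epsilon/(2\nu\epsilon)$ is close to $D^\circ_\epsilon$, and $Q_*(v)$ is close to $v\circ v$. The map $\mathcal K$ is homogeneous of degree one. By (F1), we can fix $\eta'$ and $s>0$ so small that
\begin{equation}\label{eq:target}
\dot v=s\,\mathcal K\big(\tilde D_\epsilon(v)\big)\big[H(v)+Q_*(v)\big],\qquad v\in\one^\perp,
\end{equation}
carries $X_\epsilon$ within a bounded region where all $1+sv_l\ge1/2$.

Write $H(v)=H_0+H_1v$, and let $Q_*(\cdot,\cdot)$ be the symmetric bilinear map of $Q_*$. Since $(\sigma,G)$ are local coordinates, the equations
\[
G=G_*+\delta\big(sH_1-2Q_*(\one,\cdot)\big),\qquad
\sigma=-\delta G\one-\delta^2Q_*(\one)+\delta^2s^2H_0
\]
define a smooth curve $\mu(\delta)$ with $\mu(0)=\mu_*$. It does not depend on $\epsilon$. We take $a=a_{\mu(\delta)}$ with a small $\delta>0$. For $I=\delta(\one+sv)$, expansion gives
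\begin{equation}\label{eq:Psi}
\sigma+GI+Q(I)=-\delta sq\,(\one^Tv)\one+\delta^2s^2\big[H(v)+Q_*(v)\big]+O(\delta^3).
\end{equation}

Now apply Proposition~\ref{prop:red} and substitute
\[
z_l=\sqrt{\delta/w_l}\,Z_l,\qquad Z_l=\sqrt{1+sv_l}\;e^{2\pi\ii\psi_l},\qquad\psi\in\T^m .
\]
All error terms below are measured in $C^{r+2}$ on compact sets, uniformly in $\epsilon$. The remainder in \eqref{eq:Phi} and the term $R_N$ are $O(\delta^3)$. For given $\delta$, so is the last term of \eqref{eq:amp} once $N$ is large. Since $\D_z\mathcal A(0;\mu,\epsilon)=0$, we have
\[
\mathcal A=\mathcal A(0;\mu_*,\epsilon)+\delta\mathcal A_1(Z;\epsilon)+O(\delta^{3/2})
\]
with a smooth $\mathcal A_1$. In the time $\delta t$, equations \eqref{eq:amp}, \eqref{eq:Phi} and \eqref{eq:Psi} therefore give
\begin{align*}
v'&=-q(\one^Tv)\,\tilde D_\epsilon(v)\one+\delta s\,\tilde D_\epsilon(v)\big[H(v)+Q_*(v)\big]+\delta(\one^Tv)\,Y_1+O(\delta^{3/2}),\\
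\psi'&=\delta(\one^Tv)\,Y_2+O(\delta^{3/2}).
\end{align*}
The smooth functions $Y_1,Y_2$ of $(v,\psi,\epsilon)$ come from $\mathcal A_1$.

This system has the form required in (F2), with $S=\{\one^Tv=0\}\times\T^m$. The transverse eigenvalue is $-q\tr\tilde D_\epsilon<0$, with eigenvector $(\tilde D_\epsilon\one,0)$. The terms containing $Y_1$ and $Y_2$ vanish on $S$. Projecting a vector $\tilde D_\epsilon y$ onto $\one^\perp$ along $\tilde D_\epsilon\one$ gives $\mathcal K(\tilde D_\epsilon)y$. Hence the reduced system is \eqref{eq:target} together with $\dot\psi=0$.

For small $\delta$, and then large $N$, (F2) yields an $r$-normally attracting manifold $M\times\T^{m+1}$ of \eqref{eq:amp} with the dynamics stated in (i). The time scale $T(\epsilon)$ is of order $\delta^{-2}$ and does not depend on $N$. The rates along this manifold tend to zero with $\delta$, whereas $u=U_N(z)$ attracts transversally at the fixed rate $\Delta$. So the manifold is $r$-normally attracting for \eqref{eq:sys} as well. On it, $\|u\|=O(\sqrt\delta)+o(1)$, which is less than $\rho$ for small $\delta$ and large $N$. This proves (i). The statement on distribution functions follows from $\mu(\delta)\to\mu_*$.

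For (ii), we use the variable $Z$ and the time $\delta t$. On compact sets, including those that contain $Z=0$, the vector field is $C^1$-close to
\[
Z_l'=\tfrac12q(D_\epsilon)_{ll}\,Z_l\big(m-|Z|^2\big).
\]
The origin is a source of this limit system, and on rings it is an equilibrium of \eqref{eq:amp}. Hence all points of a small ball around it, independent of $\delta$ and $N$, tend to the synchronous state in backward time. Let $Z^*$ be a point on the attracting manifold of the reduced system, so that $|Z^*|^2=m$. The curve $Z_l=Z_l^*\exp(-(D_\epsilon)_{ll}\tau)$, $\tau>0$, is an orbit of the limit system that leads from $0$ to $Z^*$. Start at a point of this curve inside the ball. For small $\delta$ and large $N$, the solution of \eqref{eq:amp} follows the curve into the fixed attracted neighborhood given by (F2). Its whole orbit thus lies in the basin, which proves (ii).

For (iii), Proposition~\ref{prop:quad} provides $M$ without the factor $\T$, and $d=m$ in (i). On rings, the subspace of real $z$ is invariant under \eqref{eq:amp}. The argument for (i), restricted to $\psi=0$, gives an invariant copy of $M$.
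\end{proof}

\subsection{Application to Hebbian and anti-Hebbian rules}

The model of \cite{BER21}, in the form given there for even $N$, is
\begin{equation}\label{eq:BY}
g(\phi)=-\sin(\phi+\alpha),\qquad h(\phi,x)=\sin(\phi+2\pi x-\pi).
\end{equation}
For this rule,
\[
b(x)=\cos\alpha\,\sin2\pi x,\qquad\gamma_1(x)=\sin(2\pi x+\alpha),\qquad\gamma_2(x)=2\cos(2\pi x+\alpha).
\]
If $0<|\alpha|<\pi/2$, then $b>0$ on $(0,1/2)$, and $\gamma_1$ changes sign at $x_c=(\pi-\alpha)/(2\pi)$ for $\alpha>0$ and at $x_c=-\alpha/(2\pi)$ for $\alpha<0$. There $|\gamma_2|=2$, so the rule is switching by (S1).

Two plasticity functions already suffice. Keep $g$, with $|\alpha|<\pi/2$, and let $h=\sin(\phi+\beta_-)$ below some $x_c\in(0,1/2)$ and $h=\sin(\phi+\beta_+)$ above it, where $\beta_\pm\in(-\pi,0)$. Then $b>0$, $\gamma_1=-\sin(\alpha+\beta_\pm)$ and $\gamma_2=-2\cos(\alpha+\beta_\pm)$. If $\sin(\alpha+\beta_-)\sin(\alpha+\beta_+)$ is positive, Proposition~\ref{prop:rigid} applies. If it is negative, the values $\gamma_2/\gamma_1=2\cot(\alpha+\beta_\pm)$ differ, and the rule is switching by (S2).

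\begin{cor}
Consider a switching rule with $b\ge0$, such as \eqref{eq:BY} with $0<|\alpha|<\pi/2$. Let $\rho>0$, and let $\mathcal E\subset(0,\infty)$ be a compact interval of positive length. For each of the following properties there are a coupling strength and a profile such that, in any sequence of networks with this profile, the property holds for all large $N$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in\mathcal E$, a nonempty open set of solutions stays in $\|u\|<\rho$ for $t\ge0$, and each of them has a positive Lyapunov exponent.
\item[(b)] For given $M$, $r$, $\eta$ and $K$, every vector field on $M$ of $C^r$ norm at most $K$ is realized as in Theorem~\ref{thm:main}(i) at some $\epsilon\in\mathcal E$.
\item[(c)] If the networks are rings, a given smooth $C^1$-structurally stable flow on a closed manifold occurs, up to orbital equivalence, on an invariant manifold in $\|u\|<\rho$.
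\end{enumerate}
\end{cor}

\begin{proof}
For (a), let $X_\epsilon=X$ generate an Anosov flow, and take $r=2$ and a small $\eta$. The flow of $(X,0)$ has a strictly invariant, uniformly expanded cone field, and this persists under $C^1$-small perturbations. Since the normal directions are contracted, such a cone field also exists on a forward invariant neighborhood of the manifold. For (b), the Arzel\`a--Ascoli theorem gives finitely many smooth fields that are $\eta/2$-dense, in $C^{r-1}$, in the given set. Apply the theorem with accuracy $\eta/2$ to a smooth family passing through all of them. Statement (c) follows from Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Conclusions}\label{sec:concl}

We have separated distance-dependent plasticity rules with nonrepulsive frozen links into two classes, leaving aside degenerate cases. If the adapted stiffness has one strict sign, synchrony is isolated on connected undirected networks, uniformly in their size. If the rule is switching, arbitrarily complicated attractors occur arbitrarily close to synchrony. The change from Hebbian to anti-Hebbian plasticity, which \cite{BER21} identified as a cause of desynchronization, is thus enough to generate any smooth dynamics in the approximate sense of Theorem~\ref{thm:main}. No special wiring is needed, since the links can be drawn at random from the profile.

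The adaptation rate plays a role that the stability condition does not reveal. The phase-locked states and the signs of the $C_k$ are independent of $\epsilon$. Through the factors $\epsilon/(\epsilon+B_{k_l})$, however, the rate sets the relative speeds of the critical modes. This suffices to take one fixed network through any prescribed family of flows.

The theorem is an existence result. Its profiles oscillate rapidly, its attractors are small and slow, and we give no explicit bounds on the coupling strength or the network size. It shows that the coarse distribution of link lengths does not determine the dynamics, but it does not identify the attractors for the box-shaped and Gaussian profiles themselves. That problem remains open, as do the cases of sparse random graphs, of rules whose stiffness touches zero without changing sign, and of degenerate sign changes.

\end{document}
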